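# Sharp bias bounds for adaptive Hessian approximated stochastic gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient MCMC methods are often run with a preconditioner learned from the chain. Wang, Deng and Lin average L-BFGS matrices by stochastic approximation with gains $\omega_k$. Their bound on the bias of the sampler contains the error of these matrices and does not tend to zero. In this work we remove that term and find the true order of the bias. The target needs only a bounded Hessian and a log-Sobolev inequality, and the preconditioner need not converge. With learning rates $\epsilon_k$, the bias is $O\big((1+\sum\omega_k+\sum\epsilon_k^2)/\sum\epsilon_k\big)$. This is one case of a general estimate in which the cost of adaptation is the error made in forecasting the preconditioner from the past. For polynomial schedules, repeating the averaging $m$ times lowers this cost from $\omega_k/\epsilon_k$ to $(\omega_k/\epsilon_k)^m$, and a lag removes it. We also bound the mean squared error and the Wasserstein error of the last sample. A lower bound for L-BFGS itself gives a necessary and sufficient condition for an averaging rule to be consistent. For polynomial schedules, strongly log-concave targets and exact gradients, the worst-case bounds match in both the number of iterations and the dimension, for every $m$.

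## 1. Introduction

Bayesian learning on large datasets calls for samplers that use only a small batch of data at each step. Stochastic gradient Langevin dynamics (SGLD) [24] is the standard example. With learning rates $\epsilon_k$ and $S_K=\sum_{k<K}\epsilon_k$, its weighted averages have bias $O((1+\sum\epsilon_k^2)/S_K)$, and the best polynomial schedule gives a mean squared error (MSE) of order $K^{-2/3}$ [6, 21]. For smooth strongly log-concave targets, Wasserstein bounds of first order in the learning rate were recently obtained for exact gradients in [17] and for stochastic gradients in [16].

However, SGLD mixes slowly on badly scaled posteriors, so it is commonly combined with a diagonal [12] or quasi-Newton [20] preconditioner. A preconditioner that follows the current sample changes the invariant law unless a correction term is added. The resulting error can be large even as the learning rate vanishes [18].

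Wang, Deng and Lin [23] proposed to smooth the L-BFGS matrices by stochastic approximation (SA) with gains $\omega_k$. For this method, HASGLD-SA, they state the bias bound

$$
|\mathbb E\hat\phi-\bar\phi|=O\Big(\frac1{S_K}+\frac{\sum\omega_k\epsilon_k}{S_K}+\frac{\sum\epsilon_k^2}{S_K}+\sup_{i\ge k_0}\triangle_i\Big),\tag{1}
$$

where $\triangle_i$ is the error of the $i$-th L-BFGS matrix. The last term does not decrease with $K$. Their analysis assumes strong convexity, postulates bounds on the solutions of two Poisson equations, and proceeds through the convergence of the preconditioner.

Other results cover different forms of adaptation. Hird, Maire and Negrea [9] give complexity bounds when the preconditioner is learned and then frozen. Falk et al. [8] treat preconditioners that are prescribed functions of time and position. Brown and Rosenthal [5] prove Wasserstein convergence of an adaptive unadjusted Langevin process under diminishing adaptation, and Hofstadler and Rudolf [10] bound the error when adaptation is increasingly rare. The general theory of adaptive MCMC [3, 11, 19] compares the chain with one whose parameter is frozen, and pays for every change of the parameter. A related threshold for preconditioned averaged SGD appears in [2]. Arguments that pay for every change suggest a cost of first order in the gain, but they cannot distinguish harmful changes from harmless ones.

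In this paper we compare the sampler with a diffusion that uses a *forecast* of the future preconditioners. Any deterministic schedule of preconditioners preserves the posterior, so only the forecast error has to be paid for. This gives the following results.

1. **No persistent bias.** Under a log-Sobolev inequality and a bounded Hessian, HASGLD-SA satisfies
$$
|\mathbb E\hat\phi-\bar\phi|=O\Big(\frac{1+\sum\omega_k+\sum\epsilon_k^2}{S_K}\Big),\tag{2}
$$
whatever the memory size and the accuracy of L-BFGS (Theorem 2). We assume no convexity, third derivatives or Poisson bounds.
2. **Arbitrarily high order.** For polynomial schedules, averaging $m$ times replaces $\omega_k$ in (2) by $\epsilon_k(\omega_k/\epsilon_k)^m$. With a lag, the bound is (1) with its second and fourth terms deleted. Neither change needs extra gradients.
3. **Last sample.** Corresponding estimates hold in Wasserstein distance, with a factor $\sqrt d$ in the adaptation term and no convexity (Theorem 3).
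4. **Sharpness.** We characterize the consistent averaging rules and find the exact worst-case order for every $m$ (Corollaries 2 and 3). In particular, the term $\sum\omega_k$ in (2) cannot be replaced by the smaller term $\sum\omega_k\epsilon_k$ of (1).

Section 2 fixes the setting. Section 3 describes the L-BFGS matrices and the averaging rules. Section 4 proves the upper bounds, Section 5 gives examples that attain them, and Section 6 concludes.

## 2. Preliminary

### 2.1 Langevin dynamics

Let $\pi\propto e^{-U}$ be the posterior on $\mathbb R^d$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\mathcal W_2$ for the Wasserstein distance. For a probability measure $\mu=h\pi$, let $\mathrm{KL}(\mu)=\int\log h\,d\mu$ and $\mathcal I(\mu)=\int|\nabla\log h|^2d\mu$.

**Assumption 1.** $U\in C^2$ and $\|\nabla^2U\|\le A$. For some $a>0$, the log-Sobolev inequality $\mathrm{KL}(\mu)\le\mathcal I(\mu)/(2a)$ holds for all $\mu$.

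The inequality holds if $\nabla^2U\succeq aI$. It survives bounded perturbations of $U$ with a different constant [4], so multimodal targets are allowed. Since $e^{-U}$ is integrable and the Hessian is bounded, $U$ tends to infinity. We put the origin at a minimizer, take $U(0)=0$, and set
$$V(x)=(1+|x|^2/d)^{1/2}.$$

For a constant matrix $G\succeq\underline gI$ with $\underline g>0$, the diffusion
$$
dY_t=-G\nabla U(Y_t)\,dt+\sqrt{2G}\,dW_t\tag{3}
$$
has generator $\mathcal L_Gf=e^U\operatorname{div}(e^{-U}G\nabla f)$ and preserves $\pi$. Let $P_t$ be its semigroup, $\mu_t$ its law, and $\lambda=a\underline g$. We use Talagrand's inequality [15], entropy dissipation and hypercontractivity [4, Section 5.2]:
$$
\mathcal W_2(\mu,\pi)^2\le\tfrac2a\mathrm{KL}(\mu),\qquad
\tfrac d{dt}\mathrm{KL}(\mu_t)\le-\underline g\,\mathcal I(\mu_t),\qquad
\|P_tf\|_{L^q(\pi)}\le\|f\|_{L^p(\pi)},\tag{4}
$$
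where $p>1$ and $q-1=e^{2\lambda t}(p-1)$. We also use the Burkholder–Davis–Gundy (BDG) inequalities, whose constants do not depend on $d$.

### 2.2 Preconditioned SGLD and HASGLD-SA

The sampler is
$$
\beta_{k+1}=\beta_k-\epsilon_kG_k\big(\nabla U(\beta_k)+\xi_k\big)+\sqrt{2\epsilon_k}\,G_k^{1/2}z_k,\tag{5}
$$
where $\xi_k$ is the mini-batch error. For a filtration $(\mathcal F_k)$, the variables $\beta_k,G_k$ are $\mathcal F_k$-measurable and $\xi_k,z_k$ are $\mathcal F_{k+1}$-measurable. The vector $z_k$ is standard Gaussian and independent of $(\mathcal F_k,\xi_k)$.

HASGLD-SA computes an $\mathcal F_k$-measurable L-BFGS matrix $\tilde G_k$ and sets
$$
G_k=(1-\omega_k)G_{k-1}+\omega_k\tilde G_k,\qquad G_0=\tilde G_0,\qquad 0<\omega_k\le1.\tag{6}
$$
As in the convergence analysis of [23], we leave out the pruning, normalization and approximate square root used in its implementation.

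Fix $r\ge0$. A *test function* is a $C^1$ function with $|\nabla\phi|\le V^r$. We put
$$
\bar\phi=\int\phi\,d\pi,\qquad \hat\phi=\frac1{S_K}\sum_{k<K}\epsilon_k\phi(\beta_k).
$$

## 3. Main Method

### 3.1 The L-BFGS matrices

L-BFGS applies at most $M$ updates
$$
H\mapsto\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}
$$
to an initial matrix. Here $s$ is a recent increment of the samples and $y$ is the corresponding, possibly damped, increment of a mini-batch gradient. We need only a standard spectral bound, recorded here to show that it does not involve $d$.

**Lemma 1.** *Suppose that the initial matrix has spectrum in $[1/A_1,1/a_1]$, and that every pair satisfies $y^Ts\ge a_1|s|^2>0$ and $|y|\le A_1|s|$. Then*
$$
(A_1+MA_1^2/a_1)^{-1}I\preceq\tilde G_k\preceq (M+1)(1+A_1/a_1)^{2M}a_1^{-1}I.
$$

*Proof.* An update preserves positive definiteness and produces a matrix of norm at most $(1+A_1/a_1)^2\|H\|+1/a_1$. It changes $H^{-1}$ by adding $yy^T/y^Ts\preceq(A_1^2/a_1)I$ and subtracting a positive semidefinite matrix. Both bounds follow by induction. ∎

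The conditions on the pairs hold if the mini-batch Hessians have spectrum in $[a_1,A_1]$, as assumed in [23]. Otherwise they can be enforced by damping or discarding pairs. From now on the origin of the matrices plays no role.

**Assumption 2.** All $\tilde G_k$ and $G_k$ lie in $\Theta=\{G=G^T:\underline gI\preceq G\preceq\bar gI\}$.

### 3.2 Averaging rules

An *averaging rule* sets $G_k=\sum_{j=0}^kp_{k,j}\tilde G_j$, with deterministic probability weights $p_{k,\cdot}$ such that
$$q_{j,k}=\sum_{j<i\le k}p_{k,i}$$
is nondecreasing in $k$ for each $j$. In words, the total weight of old matrices never grows. Besides (6), we consider two rules.

The *$m$-fold rule* starts from $G_0^{(i)}=\tilde G_0$ and sets $G_k^{(0)}=\tilde G_k$ and
$$
G_k^{(i)}=(1-\omega_k)G_{k-1}^{(i)}+\omega_kG_k^{(i-1)}\quad(1\le i\le m),\qquad G_k=G_k^{(m)}.\tag{7}
$$

> **Algorithm 1 (HASGLD-SA with $m$-fold averaging).** For $k=0,1,\dots$:
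> 1. Draw a mini-batch and $z_k$, and compute $\beta_{k+1}$ by (5).
> 2. Compute $\tilde G_{k+1}$ by L-BFGS.
> 3. Update $G^{(1)}_{k+1},\dots,G^{(m)}_{k+1}$ by (7).

The case $m=1$ is HASGLD-SA. The *lagged rule* uses $G_k=G^{(1)}_{\ell(k)}$, where $\ell$ is deterministic and nondecreasing and $S_{\ell(k)}\le S_k/2$. It can be run by saving a copy of $G^{(1)}$ whenever $S_k$ doubles.

The bias will be governed by the weight that a rule gives to the recent past. For $c>0$ define
$$
\Lambda_k(c)=\sum_{j=0}^kp_{k,j}e^{-c(S_k-S_j)},\qquad\bar\Lambda_K(c)=\frac1{S_K}\sum_{k<K}\epsilon_k\Lambda_k(c).\tag{8}
$$
We call the schedules *polynomial* if $\epsilon_k\asymp k^{-\gamma}$ and $\omega_k\asymp k^{-\alpha}$, with $0<\gamma<1$ and $0<\alpha\le1$.

**Lemma 2.** *Let $\epsilon_k\le1$ and fix $c>0$.*

1. *The $m$-fold and lagged rules are averaging rules. For the $m$-fold rule, $q_{j,k}\le(\omega_{j+1}+\dots+\omega_k)^m$.*
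2. *For $m=1$, $\bar\Lambda_K(c)\le C_c\,(1+\sum_{k=1}^K\omega_k)/S_K$.*
3. *For the lagged rule, $\bar\Lambda_K(c)\le C_c/S_K$.*
4. *For the $m$-fold rule with polynomial schedules, $\Lambda_k(c)\asymp k^{-m(\alpha-\gamma)_+}$.*

*Proof.* (1) Fix $j$, and let $q_k^{(i)}$ be the weight that $G_k^{(i)}$ gives to indices above $j$. These numbers obey (7), with $q_k^{(0)}=\mathbf 1_{k>j}$ and $q_j^{(i)}=0$. If $q^{(i-1)}$ is nondecreasing, induction on $k$ gives $q_{k-1}^{(i)}\le q_k^{(i-1)}$. Hence
$$0\le q_k^{(i)}-q_{k-1}^{(i)}\le\omega_kq_k^{(i-1)}.$$
Induction on $i$ gives the monotonicity and the bound. A nondecreasing lag preserves monotonicity.

(2) With the analogous notation, $\Lambda^{(0)}_k=\Lambda_0^{(i)}=1$ and
$$\Lambda_k^{(i)}=(1-\omega_k)e^{-c\epsilon_{k-1}}\Lambda_{k-1}^{(i)}+\omega_k\Lambda_k^{(i-1)}.$$
For $m=1$ this gives $(1-e^{-c\epsilon_k})\Lambda_k\le\Lambda_k-\Lambda_{k+1}+\omega_{k+1}$. Sum over $k<K$.

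(3) Here $\Lambda_k(c)\le e^{-cS_k/2}$.

(4) We use the following comparison, for $x_0\ge0$, $s\ge0$ and $0<b_k\le1$ with $kb_k\to\infty$:
$$
x_k=(1-b_k)x_{k-1}+b_ky_k,\quad y_k\asymp k^{-s}\quad\Longrightarrow\quad x_k\asymp k^{-s}.\tag{9}
$$
Indeed, $(1-b_k)(k/(k-1))^s=1-b_k(1+o(1))$. So for large $k$, the number $k^sx_k$ is a convex combination of $(k-1)^sx_{k-1}$ and a number of order one. Now apply (9) for $i=1,\dots,m$, with $b_k=1-(1-\omega_k)e^{-c\epsilon_{k-1}}\asymp\omega_k+\epsilon_k$. ∎

## 4. Convergence analysis

**Assumption 3.** $\mathbb E[\xi_k|\mathcal F_k]=0$ and $|\xi_k|\le\sigma V(\beta_k)$. All moments of $\beta_0$ are finite. The learning rates are positive and nonincreasing, $S_k\to\infty$, and $\epsilon_0(1+\sigma^2/d)\le c_0$, where $c_0\le1/4$ is the constant fixed in Lemma 3.

The noise bound holds for mini-batches from any finite dataset whose individual gradients are Lipschitz. Assumptions 1–3 are in force throughout.

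The constants $C,c,c_0$ depend only on $a,A,\underline g,\bar g,r$, and $C$ also on the moments of $V(\beta_0)$. They do not depend on $d$, $\sigma$ or the averaging rule. We may decrease $c\in(0,1]$ finitely many times.

The dependence on $d$ improves under the following optional condition.

**Condition (C).** $\nabla^2U\succeq aI$, and there is a constant $s_0$ such that $G_{k+1}\succeq e^{-\lambda\epsilon_k}G_k$ whenever $S_k\ge s_0$.

For the $m$-fold rule, $G_{k+1}\succeq(1-\omega_{k+1})G_k$, so the second part holds if $\omega_{k+1}/\epsilon_k\to0$. Put
$$
Q=\sqrt d+\sigma^2,\qquad D=\begin{cases}1&\text{under (C), in which case $C$ may also depend on $s_0$,}\\ \sqrt d&\text{in general.}\end{cases}
$$

### 4.1 Diffusions with a prescribed preconditioner

A *matrix schedule* is a deterministic sequence $\hat G_l\in\Theta$. Under (C) we require it to satisfy the matrix inequality in (C). Set $\hat G(t)=\hat G_l$ on $[S_l,S_{l+1})$. Let $Y$ solve (3) with $G=\hat G(t)$ and $Y_s=x$. Write $P_{s,t}$ for its transition operators and $\mu_t=h_t\pi$ for its law. Every $P_{s,t}$ preserves $\pi$.

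**Lemma 3.** *For each $q\ge1$, $\|V(Y_t)\|_q\le C_qV(x)$ and $\int V^qd\pi\le C_q$. If $c_0$ is small enough, then $\sup_k\|V(\beta_k)\|_{4r+8}\le C$.*

*Proof.* The law $N(x,I)$ has $\mathcal I^{1/2}\le|\nabla U(x)|+(A+1)\sqrt d$, and $\mathcal W_2(\cdot,\pi)\le\mathcal I^{1/2}/a$ by (4). The triangle inequality between $N(x,I)$, $\pi$ and $N(0,I)$ gives
$$a|x|\le|\nabla U(x)|+2(A+1)\sqrt d.$$
Also $|\nabla U|^2\le2AU\le A^2|x|^2$. Therefore
$$F:=1+U/d\asymp V^2\asymp1+|\nabla U|^2/d.$$
For each integer $n\ge1$, differentiation now gives $\mathcal L_GF^n\le-c_nF^n+C_n$, uniformly in $G\in\Theta$. This proves the first two claims.

For the chain, write $F=F(\beta_k)$, $\epsilon=\epsilon_k$ and $w=\beta_{k+1}-\beta_k$. Then $0\le F(\beta_{k+1})\le F+X$, where $X=(\nabla U(\beta_k)^Tw+A|w|^2/2)/d$. From (5) and $\epsilon(1+\sigma^2/d)\le c_0$,
$$
\mathbb E[X|\mathcal F_k]\le\epsilon(-cF+Cc_0F+C),\qquad
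\mathbb E[|X|^i|\mathcal F_k]^{1/i}\le C_i\sqrt\epsilon\,(\sqrt{c_0}F+\sqrt F).
$$
For $i\ge2$ the $i$-th conditional moment is thus at most $C_i\epsilon(c_0F^i+F^{i-1})$. Fix an integer $n\ge2r+4$ and expand $(F+X)^n$. For small $c_0$ we obtain
$$\mathbb E[F(\beta_{k+1})^n|\mathcal F_k]\le(1-c\epsilon)F^n+C\epsilon,$$
which proves the last claim. ∎

The next proof uses a coupling by change of measure, as in [22].

**Lemma 4.** *For $0<t-s\le2$,*
$$\|\nabla\log h_t(Y_t)\|_4\le C\sqrt{d/(t-s)}\;V(x).\tag{10}$$
*Moreover,*
$$
\mathrm{KL}(\mu_t)\le Cd\,e^{-\lambda(t-s)}V(x)^2\ \ (t\ge s+1),\qquad
\int_s^\infty e^{\lambda(t-s)/4}\,\mathcal I(\mu_t)^{1/2}dt\le C\sqrt d\,V(x).\tag{11}
$$

*Proof.* Shift time so that $s=0$. For a unit vector $v$, the process $Y_u^\eta=Y_u+\eta uv/t$ solves the same equation with $dW$ replaced by $dW+\vartheta^\eta du$, where
$$
\vartheta_u^\eta=(2\hat G)^{-1/2}\big[\eta v/t+\hat G(\nabla U(Y_u^\eta)-\nabla U(Y_u))\big],\qquad|\vartheta^\eta_u|\le C|\eta|/t.
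$$
By Girsanov's theorem, for $f\in C_c^\infty$,
$$\mathbb Ef(Y_t)=\mathbb E\Big[f(Y_t+\eta v)\exp\Big(-\int_0^t\vartheta^\eta\cdot dW-\tfrac12\int_0^t|\vartheta^\eta|^2du\Big)\Big].$$
Differentiating at $\eta=0$ gives $\mathbb E\nabla f(Y_t)=\mathbb E[f(Y_t)N]$, where
$$N=\frac1t\int_0^t\big(I+u\nabla^2U(Y_u)\hat G\big)(2\hat G)^{-1/2}dW_u.$$
Thus $\mu_t$ has a weakly differentiable density, and $\nabla\log h_t(Y_t)=\nabla U(Y_t)-\mathbb E[N|Y_t]$. BDG gives $\|N\|_4\le C\sqrt{d/t}$, and (10) follows from Lemma 3.

In particular, $\mathrm{KL}(\mu_1)\le CdV(x)^2$. By (4) and the log-Sobolev inequality,
$$\tfrac d{dt}\big(e^{\lambda t}\mathrm{KL}(\mu_t)\big)\le-\tfrac12\underline g\,e^{\lambda t}\mathcal I(\mu_t).$$
This gives the entropy bound, and also $\int_1^\infty e^{\lambda t}\mathcal I(\mu_t)dt\le CdV(x)^2$. For the last claim, use Cauchy–Schwarz on $[1,\infty)$ and (10) on $(0,1]$. ∎

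**Lemma 5.** *For a test function $\phi$ and $s\le t$,*
$$
|P_{s,t}\phi-\bar\phi|\le C\sqrt d\,e^{-c(t-s)}V^{r+1},\qquad|\nabla P_{s,t}\phi|\le CD\,e^{-c(t-s)}V^{r+1}.\tag{12}
$$

*Proof.* Since $V$ is convex, $|\phi(y)-\phi(y')|\le(V(y)^r+V(y')^r)|y-y'|$. Hence $|P_{s,t}\phi(x)-\bar\phi|\le CV(x)^r\mathcal W_2(\mu_t,\pi)$. The first bound follows from Lemma 3 if $t-s\le1$, and from (4) and (11) otherwise.

The Jacobian $J_t=\partial Y_t/\partial x$ solves $\dot J=-\hat G\nabla^2U(Y)J$. Thus $\|J_t\|\le e^{\bar gA(t-s)}$, and $\nabla P_{s,t}\phi(x)=\mathbb E[J_t^T\nabla\phi(Y_t)]$. This proves the second bound for $t-s\le1$. For longer times, the Bismut–Elworthy–Li formula [7] states that
$$
v^T\nabla P_{s,s+1}f(x)=\mathbb E\Big[f(Y_{s+1})\int_s^{s+1}\big((2\hat G)^{-1/2}J_uv\big)\cdot dW_u\Big].
$$
Hence $|\nabla P_{s,s+1}f(x)|\le C\|f(Y_{s+1})\|_2$. Taking $f=P_{s+1,t}\phi-\bar\phi$ gives the claim with $D=\sqrt d$.

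Under (C), consider $(J_tv)^T\hat G(t)^{-1}J_tv$. Between grid times it decays at rate at least $2\lambda$. At time $S_{l+1}$, with $S_l\ge s_0$, it grows by a factor of at most $e^{\lambda\epsilon_l}$. Using the crude bound before time $s_0+1$, we get $\|J_t\|\le Ce^{-\lambda(t-s)/2}$. This gives the claim with $D=1$. ∎

**Lemma 6.** *If $P'$ corresponds to a second matrix schedule $\hat G'$, then*
$$
|P'_{s,t}\phi-P_{s,t}\phi|\le CD\sqrt d\;e^{-c(t-s)}\,V^{r+2}\sup_{s\le u<t}\|\hat G'(u)-\hat G(u)\|.
$$

*Proof.* Between grid times, $f_u=P_{u,t}\phi$ is a classical solution of $\partial_uf+\mathcal L_{\hat G}f=0$. Let $E=\hat G'-\hat G$. For a smooth cutoff $\chi$,
$$
(\partial_u+\mathcal L_{\hat G'})(\chi f_u)=e^U\operatorname{div}\big(e^{-U}E\nabla(\chi f_u)\big)+f_u\mathcal L_{\hat G}\chi+2\nabla\chi^T\hat G\nabla f_u.
$$
Apply Itô's formula along the second diffusion, and integrate the first term by parts against its law $\mu'_u=h'_u\pi$. Lemmas 3–5 allow us to let $\chi\uparrow1$, which gives
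$$
P'_{s,t}\phi(x)-P_{s,t}\phi(x)=-\int_s^t\!\!\int(\nabla f_u)^TE(u)\nabla\log h'_u\,d\mu'_u\,du.
$$
By (12), the inner integral is at most $CD\|E(u)\|e^{-c(t-u)}V(x)^{r+1}\mathcal I(\mu'_u)^{1/2}$ in absolute value. Take $c\le\lambda/4$ and use (11). ∎

The next lemma gives a first-order discretization error without third derivatives. Such a cancellation was obtained for the stationary diffusion in [17]. We need it from an arbitrary starting point and for a varying matrix, and we use the forward–backward decomposition of Lyons and Zheng [13].

**Lemma 7.** *If $s=S_n$ and $0\le S_k-S_n\le2$, then*
$$
\Big\|\sum_{l=n}^{k-1}\hat G_l\int_{S_l}^{S_{l+1}}\big(\nabla U(Y_u)-\nabla U(Y_{S_l})\big)du\Big\|_4\le C\epsilon_n\sqrt d\,V(x).
$$

*Proof.* By uniform approximation, we may replace $\nabla U$ in the integrand by a mollification $b$ with $\|\nabla b\|\le A$. The sum then equals $\int w(u)\,d[b(Y_u)]$, where $w(u)=(S_{l+1}-u)\hat G_l$ on the $l$-th cell. The weight $w$ is deterministic and $\|w\|\le\bar g\epsilon_n$.

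We use the time reversal theorem [14]. Consider a diffusion with Lipschitz drift $f$ and diffusion matrix $2\hat G(u)$, whose density $\rho_u$ has a spatial gradient that is locally integrable in space and time for $u>s$. Its reversal is a diffusion with the same diffusion matrix and drift $-f+2\hat G\nabla\log\rho_u$. By (10) the theorem applies, and the reversed generator is $\mathcal L_{\hat G}+2\hat G\nabla\log h_u\cdot\nabla$.

For $s<u<u'\le S_k$, Itô's formula in the two directions gives
$$
b(Y_{u'})-b(Y_u)=M_{u,u'}+\int_u^{u'}\mathcal L_{\hat G}b,\qquad
b(Y_u)-b(Y_{u'})=\bar M_{u,u'}+\int_u^{u'}\big(\mathcal L_{\hat G}b+2\nabla b\,\hat G\nabla\log h\big),
$$
with the integrands evaluated along $Y$. Here $M$ and $\bar M$ are increments of a forward and a backward martingale. Their quadratic variations grow at rate at most $2\bar g\|\nabla b\|_F^2\le Cd$. Subtraction cancels the second derivatives:
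$$
b(Y_{u'})-b(Y_u)=\tfrac12(M_{u,u'}-\bar M_{u,u'})-\int_u^{u'}\nabla b\,\hat G\nabla\log h.
$$
This extends to $u=s$, because the bound (10) is integrable in time. Integrate $w$ against the identity. By BDG, each martingale contributes at most $C\epsilon_n\sqrt d$ in $L^4$. By (10), the last term contributes at most $C\epsilon_n\sqrt dV(x)$. ∎

### 4.2 Coupling with the forecast diffusion

Following Paulin and Whalley [16], we absorb the gradient noise into the Gaussian noise. We prove the version of their convolution inequality that we need.

**Lemma 8.** *Let $\zeta$ be centered with $|\zeta|\le R$, and let $Z$ be an independent standard Gaussian vector. There is a map $T$, depending measurably on the law of $\zeta$, such that $Z'=T(Z+\zeta)$ is standard Gaussian and $\|Z+\zeta-Z'\|_4\le CR^2$.*

*Proof.* The laws of $Z+t\zeta$, $0\le t\le1$, solve the continuity equation with velocity $v_t(y)=\mathbb E[\zeta\,|\,Z+t\zeta=y]$. We have $|v_t|\le R$. Also $\nabla v_t$ is $t$ times the conditional covariance of $\zeta$, so $\|\nabla v_t\|_F\le R^2$. These laws are therefore transported by the flow of $v_t$. Let $T$ be the inverse of the flow at time one; it is measurable in the law by Picard iteration. Then
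$$\|Z+\zeta-Z'\|_4\le\int_0^1\|v_t(Z+t\zeta)\|_4\,dt.$$
This suffices if $R\ge1$.

Let $R<1$ and $f=v_t(Z)-\mathbb Ev_t(Z)$. The Gaussian Poincaré inequality gives $\mathbb E|f|^2\le R^4$ and $\operatorname{Var}|f|^2\le4R^8$, so $\|f\|_4\le2R^2$. Moreover, $|v_t(Z+t\zeta)-v_t(Z)|\le R^3$ and $\mathbb Ev_t(Z+t\zeta)=0$. Hence $\|v_t(Z+t\zeta)\|_4\le4R^2$. ∎

Apply Lemma 8, conditionally on $\mathcal F_k$, to $z_k$ and $\zeta_k=-\sqrt{\epsilon_k/2}\,G_k^{1/2}\xi_k$. We obtain an $\mathcal F_{k+1}$-measurable standard Gaussian $z'_k$, independent of $\mathcal F_k$. The difference $z_k+\zeta_k-z_k'$ is conditionally centered and has $L^4$ norm at most $C\sigma^2\epsilon_k$.

Using independent Brownian bridges, construct a Brownian motion with $W_{S_{k+1}}-W_{S_k}=\sqrt{\epsilon_k}z'_k$, and add the bridges before time $S_k$ to $\mathcal F_k$. This changes no conditional expectation of the original variables. The increments of $W$ after $S_k$ are independent of $\mathcal F_k$.

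Define the forecast made at step $j$, and its error, by
$$
G_{l|j}=\mathbb E[G_l|\mathcal F_j],\qquad\Delta_{j,k}=\Big\|\max_{l\le k}\|G_l-G_{l|j}\|\Big\|_8.\tag{13}
$$
Almost every realization of $(G_{l|j})_l$ is a matrix schedule, since conditional expectations preserve matrix inequalities. Denote its transition operators by $P^j_{s,t}$.

**Lemma 9.** *Let $j\le n\le k$ and $S_k-S_n\le2$. Let $Y$ be driven by $W$, use the matrix schedule $G_{\cdot|j}$, and start from $\beta_n$ at time $S_n$. Then*
$$\|\beta_k-Y_{S_k}\|_4\le C(\sqrt d\,\Delta_{j,k}+Q\epsilon_n).$$

*Proof.* With sums over $n\le l<k$,
$$
\begin{aligned}
\beta_k-Y_{S_k}={}&-\sum\epsilon_lG_{l|j}\big(\nabla U(\beta_l)-\nabla U(Y_{S_l})\big)-\sum\epsilon_l(G_l-G_{l|j})\nabla U(\beta_l)\\
&+\sum G_{l|j}\int_{S_l}^{S_{l+1}}\big(\nabla U(Y_u)-\nabla U(Y_{S_l})\big)du\\
&+\sum\sqrt{2\epsilon_l}\,(G_l^{1/2}-G_{l|j}^{1/2})z'_l+\sum\sqrt{2\epsilon_l}\,G_l^{1/2}(z_l+\zeta_l-z'_l).
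\end{aligned}
$$
We bound the five sums in $L^4$. The first is at most $\bar gA\sum\epsilon_l\|\beta_l-Y_{S_l}\|_4$. The second is at most $C\sqrt d\Delta_{j,k}$, by Hölder's inequality and Lemma 3. The third is at most $C\sqrt d\epsilon_n$, by Lemma 7 conditionally on $\mathcal F_n$.

The last two sums are martingales. On $\Theta$ we have $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|/(2\sqrt{\underline g})$. So BDG bounds them by $C\sqrt d\Delta_{j,k}$ and $C\sigma^2\epsilon_n$, respectively. The same bounds hold at every intermediate index, and the discrete Gronwall inequality finishes the proof. ∎

### 4.3 Weak convergence of model parameters

Set
$$
\bar\epsilon_k=\max_{j\le k}e^{-c(S_k-S_j)}\epsilon_j,\qquad
\mathcal E_k=\sqrt d\,e^{-cS_k}+\sqrt d\,\max_{j\le k}e^{-c(S_k-S_j)}\Delta_{j,k}+Q\bar\epsilon_k.\tag{14}
$$
The first theorem applies to any adapted sequence $G_k\in\Theta$.

**Theorem 1.** *Under Assumptions 1–3, for every test function $\phi$, all $j\le k$, and all finitely supported deterministic weights $w_k\ge0$,*
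$$|\mathbb E\phi(\beta_k)-\bar\phi|\le CD\,\mathcal E_k,\tag{15}$$
$$\big\|\mathbb E[\phi(\beta_k)|\mathcal F_j]-\bar\phi\big\|_2\le CD\big(\mathcal E_k+e^{-c(S_k-S_j)}\big),\tag{16}$$
$$\Big\|\sum_kw_k(\phi(\beta_k)-\bar\phi)\Big\|_2\le CD\Big[\Big(\sum_k\frac{w_k^2}{\epsilon_k}\Big)^{1/2}+\sum_kw_k\mathcal E_k\Big].\tag{17}$$

*Proof.* Let $k_0=0$, and let $k_{i+1}$ be the first index with $S_{k_{i+1}}\ge S_{k_i}+1$. These windows have lengths in $[1,2]$.

Fix $k$ and put $X_n=P^n_{S_n,S_k}\phi(\beta_n)$. Then $X_k=\phi(\beta_k)$, and $\|X_0-\bar\phi\|_2\le C\sqrt de^{-cS_k}$ by (12). For $n=k_i<k$, let $n'=\min(k_{i+1},k)$. Let $Y$ be the diffusion of Lemma 9 started from $\beta_n$ with the forecast made at step $n$. Then $X_{n'}-X_n=(\mathrm I)+(\mathrm{II})+N_{i,k}$, where
$$
\begin{aligned}
(\mathrm I)&=P^{n'}_{S_{n'},S_k}\phi(\beta_{n'})-P^n_{S_{n'},S_k}\phi(\beta_{n'}),\\
(\mathrm{II})&=P^n_{S_{n'},S_k}\phi(\beta_{n'})-P^n_{S_{n'},S_k}\phi(Y_{S_{n'}}),\\
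N_{i,k}&=P^n_{S_{n'},S_k}\phi(Y_{S_{n'}})-P^n_{S_n,S_k}\phi(\beta_n).
\end{aligned}
$$

For (I), note that $G_{l|n'}-G_{l|n}=\mathbb E[G_l-G_{l|n}|\mathcal F_{n'}]$. By Jensen's inequality, $\max_{l\le k}\|G_{l|n'}-G_{l|n}\|$ has $L^8$ norm at most $\Delta_{n,k}$. Applying Lemma 6 to each realization, and then Hölder's inequality, gives
$$\|(\mathrm I)\|_2\le CD\sqrt d\,e^{-c(S_k-S_n)}\Delta_{n,k}.$$

For (II), the gradient bound in (12), Hölder's inequality and Lemma 9 give
$$\|(\mathrm{II})\|_2\le CD\,e^{-c(S_k-S_n)}(\sqrt d\,\Delta_{n,k}+Q\epsilon_n).$$

For the last term, Itô's formula gives
$$N_{i,k}=\int_{S_n}^{S_{n'}}\nabla P^n_{u,S_k}\phi(Y_u)^T\sqrt{2\hat G(u)}\,dW_u,$$
where $\hat G$ is the forecast schedule. Thus $N_{i,k}$ is $\mathcal F_{k_{i+1}}$-measurable and centered given $\mathcal F_{k_i}$, and (12) bounds its norm.

Summing over the windows and halving $c$, we obtain
$$
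\phi(\beta_k)-\bar\phi=\sum_{i:\,k_i<k}N_{i,k}+R_k,\qquad\|N_{i,k}\|_2\le CDe^{-c(S_k-S_{k_i})},\qquad\|R_k\|_2\le CD\mathcal E_k.\tag{18}
$$
Taking expectations gives (15). Conditioning on $\mathcal F_j$ removes the $N_{i,k}$ with $k_i\ge j$. The norms of the others are bounded by a geometric series, which gives (16).

Finally, different windows are orthogonal. By Cauchy–Schwarz and $\sum_{k>k_i}\epsilon_ke^{-c(S_k-S_{k_i})}\le C$,
$$
\Big\|\sum_i\sum_{k>k_i}w_kN_{i,k}\Big\|_2^2\le CD^2\sum_i\sum_{k>k_i}\frac{w_k^2}{\epsilon_k}e^{-c(S_k-S_{k_i})}\le CD^2\sum_k\frac{w_k^2}{\epsilon_k}.
$$
This proves (17). ∎

We now state the main result.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $G_k$ is produced by an averaging rule from arbitrary adapted matrices $\tilde G_k\in\Theta$. Let*
$$\mathcal B_K=\sqrt d\,\bar\Lambda_K(c)+Q\,\frac{1+\sum_{k<K}\epsilon_k^2}{S_K}.$$
*Then, for every test function and every $K\ge1$,*
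$$
\text{Bias:}\quad|\mathbb E\hat\phi-\bar\phi|\le CD\,\mathcal B_K,\qquad\qquad
\text{MSE:}\quad\mathbb E(\hat\phi-\bar\phi)^2\le CD^2\Big(\frac1{S_K}+\mathcal B_K^2\Big).
$$
*In particular:*

1. *For HASGLD-SA, $\mathcal B_K\le C\big[\sqrt d\sum_{k=1}^K\omega_k+Q(1+\sum_{k<K}\epsilon_k^2)\big]/S_K$.*
2. *For the lagged rule with any gains, $\mathcal B_K\le CQ(1+\sum_{k<K}\epsilon_k^2)/S_K$.*
3. *For the $m$-fold rule with polynomial schedules,*
$$\mathcal B_K\le C'QK^{\gamma-1}\sum_{k=1}^Kk^{-\gamma-\kappa},\qquad\kappa=\min\{\gamma,\ m(\alpha-\gamma)_+\},$$
*where $C'$ also depends on $m$ and the schedules.*

*Proof.* Suppose the $\tilde G_i$ lie in a convex set of diameter $\rho$; we can always take $\rho=\bar g$. Since
$$G_l-G_{l|j}=\sum_{j<i\le l}p_{l,i}\big(\tilde G_i-\mathbb E[\tilde G_i|\mathcal F_j]\big)$$
and $q_{j,l}$ is nondecreasing in $l$, we have
$$
\Delta_{j,k}\le\rho\,q_{j,k}\le\rho\,e^{c(S_k-S_j)}\Lambda_k(c).\tag{19}
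$$
Hence $\mathcal E_k\le\sqrt de^{-cS_k}+\rho\sqrt d\Lambda_k(c)+Q\bar\epsilon_k$.

The learning rates are nonincreasing, so $\bar\epsilon_k\le C\sum_{k_i\le k}e^{-c(S_k-S_{k_i})}\epsilon_{k_i}$. For the same reason, $\epsilon_{k_i}\le\sum_{k_{i-1}\le l<k_i}\epsilon_l^2$ when $i\ge1$. Consequently,
$$
\sum_{k<K}\epsilon_k(e^{-cS_k}+\bar\epsilon_k)\le C\Big(1+\sum_{k<K}\epsilon_k^2\Big).\tag{20}
$$
The bias bound now follows from (15), and the MSE bound from (17) with $w_k=\epsilon_k/S_K$ for $k<K$. The three special cases follow from Lemma 2. ∎

### 4.4 Wasserstein convergence of the last sample

Without convexity, the factor $D$ costs an extra $\sqrt d$. For the last sample we can avoid it at the price of a logarithm. We convert local Wasserstein errors into entropy, in the spirit of [1], using the log-Harnack inequality [22].

**Lemma 10.** *Let $\theta=2/(1+e^{2\lambda})<1$. For any matrix schedule, $1\le t-s\le2$, and probability measures $\mu,\nu$,*
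$$\mathrm{KL}(\mu P_{s,t})\le\theta\,\mathrm{KL}(\nu)+C\,\mathcal W_2(\mu,\nu)^2.$$

*Proof.* Write $P=P_{s,t}$. If $Y$ starts from $x$, then $Y_u+\frac{t-u}{t-s}(y-x)$ starts from $y$ and ends at $Y_t$. It solves the same equation with an extra drift bounded by $C|x-y|$. By Girsanov's theorem, the relative entropy of $\delta_xP$ with respect to $\delta_yP$ is at most $C|x-y|^2$. The variational formula for entropy then gives, for bounded $f$,
$$Pf(x)\le2\log Pe^{f/2}(y)+C|x-y|^2.$$
Integrate against an optimal coupling of $\mu$ and $\nu$, and use the variational formula again, with $q=2/\theta$:
$$\int Pf\,d\mu\le\theta\,\mathrm{KL}(\nu)+2\log\|Pe^{f/2}\|_{L^q(\pi)}+C\mathcal W_2(\mu,\nu)^2.$$
Hypercontractivity, applied on successive cells, bounds the middle term by $\log\int e^fd\pi$. Move this term to the left and take the supremum over $f$. ∎

**Theorem 3.** *Under Assumptions 1–3, for all $j\le k$,*
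$$\mathcal W_2(\mathrm{Law}(\beta_k),\pi)\le C\big[\sqrt d\,(e^{-c(S_k-S_j)}+\Delta_{j,k})+Q\bar\epsilon_k\big].$$

*Proof.* If $S_k-S_j<1$, use Lemma 3. Otherwise, working backward from $k$, choose $j\le n_0<\dots<n_N=k$ with $S_{n_{i+1}}-S_{n_i}\in[1,2]$ and $S_{n_0}-S_j<1$.

Let $\mu_i$ be the law of $\beta_{n_i}$ given $\mathcal F_j$, and let $\nu_{i+1}=\mu_iP^j_{S_{n_i},S_{n_{i+1}}}$. Lemma 9 gives
$$\mathbb E\,\mathcal W_2(\mu_{i+1},\nu_{i+1})^2\le Cb_i^2,\qquad b_i=\sqrt d\Delta_{j,k}+Q\epsilon_{n_i}.$$
Put $H_i=\mathbb E\,\mathrm{KL}(\nu_i)$. By (11) and convexity, $H_1\le Cd$. By Lemma 10, $H_{i+1}\le\theta H_i+Cb_{i-1}^2$. Convexity of $\mathcal W_2^2$ and (4) now give
$$
\mathcal W_2(\mathrm{Law}(\beta_k),\pi)^2\le Cb_{N-1}^2+CH_N\le Cd\,\theta^N+C\sum_{i<N}\theta^{N-i}b_i^2.
$$
Finally, $N\ge(S_k-S_j-1)/2$ and $\epsilon_{n_i}\le e^{2c(N-i)}\bar\epsilon_k$. Choosing $c$ with $\theta e^{4c}<1$ completes the proof. ∎

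For polynomial schedules, $\bar\epsilon_k=O(\epsilon_k)$, as one sees by separating $j<k/2$ from $j\ge k/2$ in (14). For the $m$-fold rule with $\alpha>\gamma$, take $S_k-S_j$ to be a large multiple of $\log k$. Then (19) and Lemma 2 give, uniformly in $d$,
$$\mathcal W_2(\mathrm{Law}(\beta_k),\pi)=O\Big(\sqrt d\,\Big(\frac{\omega_k}{\epsilon_k}\log k\Big)^m+Q\epsilon_k\Big).$$

### 4.5 Convergence of the preconditioning matrix

In [23], convergence of the preconditioner is a step toward convergence of the samples. Here it is a consequence.

**Corollary 1.** *Consider HASGLD-SA with polynomial schedules and $\gamma<\alpha<1$. Write $\tilde G_k=g(\beta_k)+\delta_k$, where the entries of $g$ are multiples of test functions, and let $G_*=\int g\,d\pi$. Then, for fixed $d$ and $\sigma$,*
$$\big(\mathbb E\|G_k-G_*\|^2\big)^{1/2}\le O\big(\sqrt{\omega_k/\epsilon_k}+\epsilon_k\big)+\sum_{j\le k}p_{k,j}\big(\mathbb E\|\delta_j\|^2\big)^{1/2}.$$

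*Proof.* Apply (17) to each entry of $g$ with $w_j=p_{k,j}$. We have $\mathcal E_j=O(\omega_j/\epsilon_j+\epsilon_j)$. The comparison (9), with $b_k=\omega_k$, gives $\sum_jp_{k,j}\mathcal E_j=O(\omega_k/\epsilon_k+\epsilon_k)$. With $b_k=1-(1-\omega_k)^2$, it gives $\sum_jp_{k,j}^2/\epsilon_j=O(\omega_k/\epsilon_k)$. ∎

## 5. Examples

We now show that the terms of Theorem 2 are attained. Both examples use exact gradients. Write
$$T_K=\frac{1+\sum_{k<K}\epsilon_k^2}{S_K}.$$

### 5.1 Gaussian distribution

Let $U=|x|^2/2$, $\tilde G_k=I$, $\beta_0\sim N(0,2I)$ and $\phi=|x|^2/(2\sqrt d)$. This is the usual example for the discretization error. Here $\beta_k\sim N(0,(1+x_k)I)$, where $x_0=1$ and
$$x_{k+1}=(1-\epsilon_k)^2x_k+\epsilon_k^2.\tag{21}$$
Summing gives $2\sum_{k<K}\epsilon_kx_k\ge1-x_K+\sum_{k<K}\epsilon_k^2$. If $S_K\ge1$, then $x_K\le e^{-2S_K}+\epsilon_0\le1/2$. Hence
$$\mathbb E\hat\phi-\bar\phi\ge\sqrt d\;T_K/8.\tag{22}$$

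### 5.2 L-BFGS on a perturbed Gaussian

Let $d=1$, $0<\eta\le1/4$ and
$$U(x)=\tfrac12x^2+\eta(\sin x-x),\qquad\phi=U',\qquad\beta_0\sim N(0,1),\qquad\tilde G_0=1.$$
Then $\bar\phi=0$ and $U''=1-\eta\sin x\in[3/4,5/4]$. Thus $\frac45\phi$ is a test function, and no damping is needed. In one dimension, L-BFGS with any memory returns the latest secant,
$$\tilde G_j=\frac{\beta_j-\beta_{j-1}}{U'(\beta_j)-U'(\beta_{j-1})}\in\Big[\frac1{1+\eta},\frac1{1-\eta}\Big].$$

**Theorem 4.** *There are absolute constants $\eta_0,c,C>0$ such that, for $\eta,\epsilon_0\le\eta_0$, every averaging rule and every $K\ge1$,*
$$\bar\phi-\mathbb E\hat\phi\ \ge\ \frac\eta2\,\bar\Lambda_K(2)-C\eta^{3/2}\,\bar\Lambda_K(c/2)-CT_K.$$

*Proof.* Section 4 applies with $a=3/4$, $A=5/4$, $\underline g=4/5$ and $\bar g=4/3$, so its constants are absolute. Write $\tilde G_j=1+\eta u_j$. Then $u_0=0$ and $|u_j|\le2$. For $j\ge1$, the mean value theorem gives $|u_j-\sin\beta_j|\le|\beta_j-\beta_{j-1}|+2\eta$.

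Taking expectations in (5) and summing gives the exact identity
$$
-S_K\,\mathbb E\hat\phi=\mathbb E\beta_K+\eta\sum_{k<K}\epsilon_k\sum_{j\le k}p_{k,j}\,\mathbb E[u_j\phi(\beta_k)].\tag{23}
$$
We bound the correlations on the right from below. Let $\Pi_{j,k}=\prod_{l=j}^{k-1}(1-\epsilon_l)$. Then
$$e^{-2(S_k-S_j)}\le\Pi_{j,k}\le e^{-(S_k-S_j)},\qquad\sum_{l<k}\epsilon_l\Pi_{l+1,k}\le1.$$
The chain can be written as
$$
\beta_{k+1}=(1-\epsilon_k)\beta_k+\epsilon_kb_k+\sqrt{2\epsilon_kG_k}\,z_k,\qquad\|b_k\|_2\le C\eta,\quad|\sqrt{G_k}-1|\le C\eta.\tag{24}
$$

Let $\beta^0$ be the chain with $\eta=0$, the same initial value and the same noise. Unrolling (24) gives $\|\beta_j-\beta_j^0\|_2\le C\eta$. By (21) with $x_0=0$, the variable $\beta_j^0$ is centered Gaussian with variance $v\in[1,2]$. Hence $\mathbb E[\beta_j^0\sin\beta_j^0]=ve^{-v/2}\ge e^{-1/2}$. Since $\|\beta_j-\beta_{j-1}\|_2\le C\sqrt{\epsilon_0}$, for small $\eta_0$ we obtain
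$$\mathbb E[u_j\beta_j]\ge e^{-1/2}-C(\eta+\sqrt{\epsilon_0})\ge\tfrac12\qquad(j\ge1).$$

Next let $X_{j,k}=\mathbb E[\phi(\beta_k)|\mathcal F_j]-\Pi_{j,k}\beta_j$. By (24) and $|\phi(x)-x|\le2\eta$, we have $\|X_{j,k}\|_2\le C\eta$. By (16), and (19) with $\rho=3\eta$, we also have
$$\|X_{j,k}\|_2\le C\big(e^{-c(S_k-S_j)}+\eta\Lambda_k(c)+\bar\epsilon_k\big).$$
The inequality $\min(x,y+z)\le\sqrt{xy}+z$ combines the two bounds into
$$\|X_{j,k}\|_2\le C\big(\sqrt\eta\,e^{-c(S_k-S_j)/2}+\eta\Lambda_k(c)+\bar\epsilon_k\big).$$

Since $\mathbb E[u_j\phi(\beta_k)]=\Pi_{j,k}\mathbb E[u_j\beta_j]+\mathbb E[u_jX_{j,k}]$, it follows that
$$
\sum_{j\le k}p_{k,j}\mathbb E[u_j\phi(\beta_k)]\ge\tfrac12\big(\Lambda_k(2)-e^{-2S_k}\big)-C\sqrt\eta\,\Lambda_k(c/2)-C\bar\epsilon_k.
$$
Insert this in (23), and use (20) and $|\mathbb E\beta_K|\le C$. ∎

### 5.3 Consistency and the exact order of the bias

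Assume from now on that $\epsilon_0\le\eta_0$.

**Corollary 2.** *Fix an averaging rule and learning rates with $\epsilon_k\to0$. If $\bar\Lambda_K(1)\to0$, then $\hat\phi\to\bar\phi$ in $L^2$ for every problem satisfying Assumptions 1–3. Otherwise, there is a one-dimensional strongly log-concave target on which the sampler with L-BFGS and exact gradients has a bias that does not tend to zero.*

*Proof.* We have $T_K\to0$. Jensen's inequality gives $\bar\Lambda_K(c)\le\bar\Lambda_K(1)^c$ for $c\le1$, so the first claim follows from Theorem 2. It also gives $\bar\Lambda_K(2)\ge\bar\Lambda_K(1)^2$. Since $\bar\Lambda_K(c/2)\le1$, the second claim follows from Theorem 4 with small $\eta$. ∎

For example, take HASGLD-SA with $\epsilon_k\asymp\omega_k\asymp k^{-3/4}$. In Section 5.2 the L-BFGS error $\tilde G_k-1/U''(\beta_k)$ tends to zero in $L^2$, and so do the first three terms of (1). Nevertheless, by Lemma 2, the bias persists. The term $\sum\omega_k\epsilon_k/S_K$ in (1) rests on the assumption that the Poisson equation of the one-step kernel has a solution bounded independently of the learning rate. The example shows that, without such an assumption, this term understates the cost of adaptation.

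**Corollary 3.** *Fix the $m$-fold rule and polynomial schedules. Consider all problems in dimension $d$ with*
$$\sigma=0,\quad r=1,\quad\tfrac34I\preceq\nabla^2U\preceq\tfrac54I,\quad\tfrac45I\preceq\tilde G_k\preceq\tfrac43I,\quad\beta_0\sim N(0,vI),\ v\in[1,2].$$
*For $S_K\ge1$, the worst bias over these problems and all test functions satisfies*
$$\sup|\mathbb E\hat\phi-\bar\phi|\asymp\sqrt d\;K^{\gamma-1}\sum_{k=1}^Kk^{-\gamma-\kappa},\qquad\kappa=\min\{\gamma,\ m(\alpha-\gamma)_+\},$$
*with constants independent of $d$ and $K$.*

*Proof.* If $\alpha>\gamma$, Condition (C) holds, and the upper bound is Theorem 2. If $\alpha\le\gamma$, the claimed order is $\sqrt d$, and the upper bound follows from Lemma 3.

For the lower bound, Lemma 2 gives $\bar\Lambda_K(c/2)\le C'\bar\Lambda_K(2)$. So for a small fixed $\eta$, Theorem 4 gives a bias of at least $\frac\eta4\bar\Lambda_K(2)-CT_K$. Take $d$ independent copies of that example, with the diagonal matrix of secants and the test function $\frac45d^{-1/2}\sum_iU'(x_i)$. This multiplies the bias by $\frac45\sqrt d$. Together with (22), the supremum is at least a constant times $\sqrt d\,(\bar\Lambda_K(2)+T_K)$. By Lemma 2 this has the stated order. ∎

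In particular, let $\gamma=1/3$. The MSE rate $K^{-2/3}$ of non-adaptive SGLD holds for all problems exactly when
$$\alpha\ge\frac13+\frac1{3m}.$$
HASGLD-SA needs $\alpha\ge2/3$. A second average already covers every $\alpha\in(1/2,1]$, which is the whole range of polynomial gains allowed in [23].

## 6. Conclusion

The error of the Hessian approximation causes no persistent bias in adaptive Hessian approximated stochastic gradient MCMC. The cost of adaptation is controlled by the part of the preconditioner that cannot be forecast from the past. For averaging rules, this gives an exact criterion for consistency, the exact worst-case order under polynomial schedules, and a way to raise that order without additional gradients. We did not optimize the dependence of the constants on $a,A,\underline g,\bar g$. It also remains open whether the factor $D$ in Theorem 2 can be removed without Condition (C).
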